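# Broadband Matching with Prescribed Spectral Zeros Is Convex up to a Factor of Two in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive real function of degree at most $n$ with prescribed spectral zeros can be recovered from $n+1$ interpolation conditions by convex optimization. Design problems impose instead inequalities at arbitrarily many frequencies. The classical instance is the matching of a measured load by a lossless network of degree $n$ whose transmission zeros are fixed by its topology. We give a semidefinite program which is feasible whenever such a network meets the gain specifications. Every solution of the program yields a network of degree at most $2n$ which meets them with no loss of gain. The load may be any collection of strictly passive values, given at frequencies other than the prescribed zeros. The network obtained may have $n$ additional transmission zeros and need not be reciprocal. The result extends to multiports and to problems with interpolation constraints. For one-port loads we prove that degree $2n-1$ can be necessary for this program, and that its least-squares version returns the exact optimum of degree $n$ near nondegenerate, perfectly matchable data. We also prove that the exact problem for LC ladders is NP-hard.

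**Key words.** broadband matching, spectral zeros, interpolation with degree constraint, semidefinite programming, gain–bandwidth limits

**AMS subject classifications.** 30E05, 47A57, 90C22, 93B36, 94C05

## 1. Introduction.

Byrnes, Gusev, and Lindquist [4] showed that the rational covariance extension problem becomes a convex optimization problem once the spectral zeros are fixed. This made constructive the parameterization conjectured by Georgiou [11] and established in [5]. The same holds for Nevanlinna–Pick interpolation [3]. The last section of [4] takes up the problem of meeting design specifications with bounded degree, and it asks why the spectral zeros should matter so much.

The theory in [4] concerns exactly $n+1$ equations for a function of degree $n$. A specification, by contrast, consists of inequalities, usually far more of them than there are parameters. In this paper we show that spectral zeros lead to convexity for such problems as well.

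The oldest problem of this kind is broadband matching, in which a lossless network is to deliver as much power as possible to a load over a band of frequencies. Here the spectral zeros are the transmission zeros of the network, and the designer fixes them by choosing a topology. Without a bound on the degree, the problem was solved by Fano [10] and Youla [20] for rational loads and by Helton [12] for loads given as data. With a bound, one relies on local optimization, in the tradition of Carlin's real frequency technique [6]. To our knowledge, no convex method has been guaranteed to do as well as the best network of degree $n$ and given topology, on an arbitrary load, with a degree bounded in terms of $n$ alone.

In section 2 we describe the problem and earlier work, and we state the main theorem, which provides such a method with degree $2n$. In section 3 we introduce the convex problem. Its variable is a matrix pseudopolynomial which bounds the reciprocal gain of a network for all loads at once. In section 4 we show that these bounds are characterized by a linear matrix inequality, and that each of them is met by a network of degree at most $2n$.

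In section 5 we show that this degree is sharp to within one, and we describe a situation in which the degree does not increase at all. In section 6 we prove that the exact problem is NP-hard. Section 7 states what remains open.

## 2. The Broadband Matching Problem.

By a *Schur function* we mean an $m\times m$ function $f(z)=\sum_{k\ge0}f_kz^k$ with real coefficients which is analytic and satisfies $\|f(z)\|\le1$ in the open unit disc. The frequency $\omega$ corresponds to the point $\zeta=(1-i\omega)/(1+i\omega)$ of the unit circle $\mathbb T$. The degree of a rational function is its McMillan degree.

First let $m=1$. A resistive source feeds a load through a lossless two-port. If $f$ is the reflection coefficient seen by the load, and the load has reflection coefficient $L$ at $\zeta$, then the fraction of the available power which reaches the load is the *gain*

$$G_f(\zeta,L)=\frac{(1-|f(\zeta)|^2)(1-|L|^2)}{|1-Lf(\zeta)|^2}.\tag{2.1}$$

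The two-port is recovered from $f$ in the classical way [2]. Suppose that $f=p/q$ and $|q|^2-|p|^2=|\sigma|^2$ on $\mathbb T$, where $p,q,\sigma$ are real polynomials of degree at most $n$ and $q$ has no zeros in the open disc. Writing $p^\#(z)=z^np(1/z)$, the matrix

$$\frac1q\begin{bmatrix}\mp p^\#&\pm\sigma^\#\\ \sigma&p\end{bmatrix}\tag{2.2}$$

is a lossless scattering matrix of degree at most $n$. It is symmetric, so that the two-port is reciprocal, if $\sigma^\#=\pm\sigma$. The impedance $(1+f)/(1-f)$ has real part $|\sigma|^2/|q-p|^2$ on $\mathbb T$. Thus the transmission zeros, which are the zeros of $\sigma$, are the spectral zeros of [4], with $z$ replaced by $1/z$.

For general $m$, with waves written as row vectors, the least gain over all excitations is the square of the smallest singular value of

$$(I-f^*f)^{1/2}(I-Lf)^{-1}(I-LL^*)^{1/2}.$$

We again denote it by $G_f(\zeta,L)$.

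Fix $n\ge1$ and a real scalar polynomial $\sigma(z)=\sigma_0+\dots+\sigma_nz^n$, not identically zero. Let $\mathcal F_n(\sigma)$ be the class of Schur functions $f=pq^{-1}$, where $p$ and $q$ are real $m\times m$ polynomials of degree at most $n$ and

$$q^*q-p^*p=|\sigma|^2I\quad\text{on }\mathbb T.\tag{2.3}$$

Its members have degree at most $mn$. For $m=1$, three choices are classical:

- $\sigma=(1+z)^n$ gives the low-pass LC ladders with at most $n$ elements and an arbitrary source resistance.
- $\sigma=(1-z)^k(1+z)^{n-k}$ gives band-pass ladders.
- $\sigma=1$ gives the maximum entropy models, which describe cascades of commensurate transmission lines.

A *specification* is a nonempty set $\mathcal D$ of triples $(\zeta,L,\gamma)$ with

$$\zeta\in\mathbb T,\qquad\sigma(\zeta)\ne0,\qquad\|L\|<1,\qquad0<\gamma\le1.$$

A rational Schur function *meets* $\mathcal D$ if $G_f(\zeta,L)\ge\gamma$ for every triple. Several loads may occur at one frequency. For $m=1$ a triple confines $f(\zeta)$ to a closed disc within the open unit disc, and every such disc arises in this way.

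To include the control problems of [4, section 7], we also allow interpolation conditions

$$\sum_{k\ge0}\Lambda^k\alpha f_k=\beta,\tag{2.4}$$

where $\alpha,\beta\in\mathbb R^{\ell\times m}$, and $\Lambda\in\mathbb R^{\ell\times\ell}$ has spectral radius less than one. This covers self-conjugate Nevanlinna–Pick and Carathéodory conditions. In the matching problem $\ell=0$, and (2.4) is void.

The problem is to find $f\in\mathcal F_n(\sigma)$ which meets $\mathcal D$. Two earlier results come closest to it. Baratchart, Olivi, and Seyfert [1] carried the parameterization of [5] to the boundary and obtained a perfect match at as many points as there are parameters. This gives no guarantee at other frequencies. Martínez Martínez [16] gave a convex relaxation for a *rational* load. It is exact for loads of degree one, but in general it requires an additional degree that grows with the degree of the load.

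We also mention that the multiport bounds of Nie and Hochwald [17] do not involve the degree of the network. Fixing the *poles* of $f$ does give a convex problem, as in [8], but the poles of a ladder depend on the unknown element values.

THEOREM 2.1. *For every specification $\mathcal D$, the linear matrix inequalities and equations* (3.4)–(3.6) *have the following properties.*

(a) *They are feasible if some $f\in\mathcal F_n(\sigma)$ meets $\mathcal D$ and satisfies* (2.4).

(b) *Every solution yields, by the formulas* (4.1)–(4.2)*, a Schur function of degree at most $2mn+\ell$ which meets $\mathcal D$ and satisfies* (2.4).

(c) *If they are feasible, $m=1$, and $\ell=0$, then $\mathcal D$ is met by some $f\in\mathcal F_{2n}(\sigma\tau)$, where $\deg\tau\le n$. If also $\sigma^\#=\pm\sigma$, as for LC ladders, this $f$ is realized by a reciprocal lossless two-port of degree at most $3n$.*

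The unknown matrices have orders $2m(n+1)$ and $2mn+\ell$, whatever the load, and each triple contributes one inequality of order $m$.

## 3. The Convex Optimization Problem.

At points where $\|f\|<1$, define

$$S_f=\begin{bmatrix}I\\ f\end{bmatrix}(I-f^*f)^{-1}\begin{bmatrix}I\\ f\end{bmatrix}^*.\tag{3.1}$$

By the definition of the gain, $G_f(\zeta,L)\ge\gamma$ if and only if $\|f(\zeta)\|<1$ and

$$\gamma\,[I,-L]\,S_f(\zeta)\,[I,-L]^*\preceq I-LL^*.\tag{3.2}$$

This condition is linear and monotone in $S_f$. Moreover, for $f\in\mathcal F_n(\sigma)$, (2.3) gives

$$|\sigma|^2S_f=\begin{bmatrix}q\\ p\end{bmatrix}\begin{bmatrix}q\\ p\end{bmatrix}^*\tag{3.3}$$

on $\mathbb T$, wherever $\sigma\ne0$. The right-hand side is a *pseudopolynomial of degree at most $n$*, by which we mean a function $H(z)=\sum_{|k|\le n}H_kz^k$ with real $2m\times2m$ coefficients and $H_{-k}=H_k^{\mathsf T}$. The spectral zeros are therefore the poles of $S_f$, and fixing them confines $S_f$ to a finite-dimensional linear space.

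We say that $H$ *majorizes* a Schur function $f$ if $\|f\|<1$ and $|\sigma|^2S_f\preceq H$ almost everywhere on $\mathbb T$. The relaxation consists in bounding the degree of a majorant, while placing no restriction on the complexity of $f$.

To describe the majorants, let $\mathcal V_N=(\mathbb R^{2m})^N\oplus\mathbb R^\ell$, and define $E,F:\mathcal V_n\to\mathcal V_{n+1}$ by

$$E(y_0,\dots,y_{n-1};y')=(y_0,\dots,y_{n-1},0;y'),$$
$$F(y_0,\dots,y_{n-1};y')=(0,y_0,\dots,y_{n-1};\Lambda y').$$

Let $e_1=[I,0]^{\mathsf T}$, $e_2=[0,I]^{\mathsf T}$, and $J=\operatorname{diag}(I,-I)$, with blocks of order $m$, and set

$$a=\operatorname{col}(-\sigma_0e_2,\dots,-\sigma_ne_2,\alpha),\qquad b=\operatorname{col}(\sigma_0e_1,\dots,\sigma_ne_1,\beta).$$

For a real symmetric block matrix $X=[X_{jk}]_{j,k=0}^n$ with blocks of order $2m$, write $H_X(z)=\sum_{j,k}X_{jk}z^{j-k}$. The convex problem is to find real symmetric $X$ and $\Pi$ such that

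$$X\succeq0,\quad\Pi\succeq0,\quad Y:=\begin{bmatrix}X&0\\0&0\end{bmatrix}+aa^{\mathsf T}-bb^{\mathsf T}+F\Pi F^{\mathsf T}-E\Pi E^{\mathsf T}\succeq0,\tag{3.4}$$

$$\operatorname{tr}(JH_X)=m|\sigma|^2\quad\text{on }\mathbb T,\tag{3.5}$$

$$\gamma\,[I,-L]\,H_X(\zeta)\,[I,-L]^*\preceq|\sigma(\zeta)|^2(I-LL^*)\quad\text{for }(\zeta,L,\gamma)\in\mathcal D.\tag{3.6}$$

Condition (3.5) amounts to $n+1$ linear equations. It is not needed for Theorem 2.1(b), but it tightens the relaxation. The meaning of (3.4) is given by the following theorem, whose proof occupies section 4.

THEOREM 3.1. *For a pseudopolynomial $H$ of degree at most $n$, the following are equivalent.*

(i) *$H$ majorizes a Schur function satisfying* (2.4).

(ii) *$H=H_X$ for some solution $(X,\Pi)$ of* (3.4).

(iii) *There is a Schur function $f$ of degree at most $2mn+\ell$, satisfying* (2.4)*, such that $\|f\|<1$ and $|\sigma|^2S_f\preceq H$ at every point of $\mathbb T$ where $\sigma\neq0$.*

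*Proof of Theorem* 2.1(a) *and* (b). Given $f$ as in (a), let $H$ be the pseudopolynomial (3.3). By Theorem 3.1, $H=H_X$ for a solution of (3.4). Then (3.5) follows from (2.3), and (3.6) from (3.2). Conversely, given a solution, take the function in (iii) for $H_X$. Together with (3.6), the inequality $|\sigma|^2S_f\preceq H_X$ gives (3.2). □

We obtain in particular a gain–bandwidth limit which takes the degree into account.

COROLLARY 3.2. *Let $\ell=0$, and let finitely many pairs $(\zeta_j,L_j)$ be given, with $\sigma(\zeta_j)\neq0$ and $\|L_j\|<1$. Let $\hat\gamma$ be the supremum of those $\gamma$ for which* (3.4)–(3.6) *is feasible for the triples $(\zeta_j,L_j,\gamma)$. Then*

$$\sup_{f\in\mathcal F_n(\sigma)}\min_jG_f(\zeta_j,L_j)\ \le\ \hat\gamma\ \le\sup_{f\ \mathrm{Schur},\ \deg f\le2mn}\min_jG_f(\zeta_j,L_j).$$

After division by $\gamma$, (3.6) is jointly linear in $X$ and $1/\gamma$. Hence $1/\hat\gamma$ is the value of a single semidefinite program.

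REMARK 3.3. The solution set of (3.4) is convex. Hence, for $m=1$, any convex combination $\sum_j\lambda_j/G_{f_j}$ with $f_j\in\mathcal F_n(\sigma)$ is bounded below by $1/G_f$ for a single $f$ of degree at most $2n$. This holds simultaneously for all loads and all frequencies where $\sigma\ne0$, however many terms there are.

## 4. Majorants and Functions of Bounded Degree.

If $H=WW^*$, the inequality $|\sigma|^2S_f\preceq H$ leads to the equation

$$Wg=\sigma\begin{bmatrix}I\\ f\end{bmatrix}$$

for a contractive analytic column $\operatorname{col}(g,f)$. This is a factorization problem of the type solved by Leech [15]. The realization step below is the standard one for rational problems of that type; see ter Horst [13]. The elimination argument in Lemma 4.2 follows the ideas of Willems's storage functions [19] and Dritschel's Schur complements [9]. What makes these tools useful here is that $W$ may be left unknown: both the solvability condition and the specification are linear in the Gram matrix of its coefficients.

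For a real polynomial $W(z)=\sum_{k=0}^nW_kz^k$ with $2m$ rows, write $\mathbf W=\operatorname{col}(W_0,\dots,W_n)$ and $M=[\operatorname{col}(\mathbf W,0),\,a]$.

LEMMA 4.1. *Let $\Phi$ be a real square matrix of order $2mn+\ell$, and let $U$ be a real contraction such that*

$$[M,\ F\Phi]\,U=[b,\ E\Phi],\qquad U=\begin{bmatrix}D&C\\ B&A\end{bmatrix}.\tag{4.1}$$

*Define $f$ to be the last $m$ rows of*

$$x(z)=\begin{bmatrix}g(z)\\ f(z)\end{bmatrix}=D+zC(I-zA)^{-1}B.\tag{4.2}$$

*Then $f$ has the properties in Theorem* 3.1(iii) *for $H=WW^*$.*

*Proof.* For $|z|<1$ and $v\in\mathbb C^m$, put $h=(I-zA)^{-1}Bv$. Then $U$ maps $\operatorname{col}(v,zh)$ to $\operatorname{col}(x(z)v,h)$, so that

$$\|x(z)v\|^2+\|h\|^2\le\|v\|^2+|z|^2\|h\|^2.\tag{4.3}$$

Hence $x$ is contractive in the disc. Being rational, it is analytic on the closed disc, and its degree is at most $2mn+\ell$.

Write $\Phi=\operatorname{col}(\Phi_0,\dots,\Phi_{n-1},\Phi')$, $\Phi(z)=\sum_k\Phi_kz^k$, and $M(z)=[W(z),-\sigma(z)e_2]$. The first $n+1$ block rows of (4.1) say that

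$$M(z)D+z\Phi(z)B=\sigma(z)e_1,\qquad M(z)C+z\Phi(z)A=\Phi(z).$$

Eliminating $\Phi(z)$ gives $M(z)x(z)=\sigma(z)e_1$, that is,

$$Wg=\sigma\operatorname{col}(I,f).\tag{4.4}$$

The last $\ell$ rows say that

$$[0,\alpha]D+\Lambda\Phi'B=\beta,\qquad[0,\alpha]C+\Lambda\Phi'A=\Phi'.$$

The second equation gives $\Phi'=\sum_k\Lambda^k[0,\alpha]CA^k$, and the first then becomes (2.4).

Finally, consider a point of $\mathbb T$ where $\sigma\ne0$. There $g$ is injective by (4.4), and therefore $I-f^*f\succeq g^*g\succ0$. Consequently,

$$|\sigma|^2S_f=Wg(I-f^*f)^{-1}g^*W^*\preceq WW^*.\qquad\square$$

For the converse we use the matrix Fejér–Riesz theorem [18]. It states that a pseudopolynomial of degree at most $n$ which is positive definite on $\mathbb T$ equals $W(z)W(1/z)^{\mathsf T}$, where $W$ is a real square polynomial of degree at most $n$, invertible on the closed disc.

LEMMA 4.2. *Suppose that $H$ satisfies Theorem* 3.1(i) *and is positive definite on $\mathbb T$, and let $W$ be such a factor. Then* (3.4) *has a solution with $X=\mathbf W\mathbf W^{\mathsf T}$ and $\operatorname{rank}Y\le2m$. These solutions remain bounded when $H$ does.*

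*Proof.* Let $f$ be the majorized function, and put $g=\sigma W^{-1}\operatorname{col}(I,f)$. This function is analytic and bounded in the disc. Majorization means that $g(I-f^*f)^{-1}g^*\preceq I$ almost everywhere on $\mathbb T$, or equivalently that $g^*g+f^*f\preceq I$. Thus $x=\operatorname{col}(g,f)=\sum_jx_jz^j$ is contractive in the disc.

Consider vectors $y=(y_0,y_1,\dots;y')$ with $y'\in\mathbb R^\ell$ and only finitely many nonzero $y_k\in\mathbb R^{2m}$. Let

$$Ty=(y_1,y_2,\dots;\Lambda^{\mathsf T}y'),$$

and let $M^{\mathsf T}$ and $b^{\mathsf T}$ act on the components $(y_0,\dots,y_n;y')$. Comparing coefficients in (4.4), and using (2.4), we obtain

$$b^{\mathsf T}T^ky=\sum_{j\ge0}x_j^{\mathsf T}M^{\mathsf T}T^{j+k}y,\qquad k\ge0.$$

So the sequence $(b^{\mathsf T}T^ky)_k$ is the image of the square summable sequence $(M^{\mathsf T}T^ky)_k$ under the adjoint of multiplication by $x$ on the Hardy space. That operator is a contraction, and hence

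$$K(y):=\sum_{k\ge0}\left(\|M^{\mathsf T}T^ky\|^2-\|b^{\mathsf T}T^ky\|^2\right)\ge0.$$

By its definition,

$$K(y)=\|M^{\mathsf T}y\|^2-\|b^{\mathsf T}y\|^2+K(Ty).\tag{4.5}$$

The infimum of $K$ over $y_N,y_{N+1},\dots$ is a nonnegative quadratic form on $\mathcal V_N$. Denote its matrix by $\Pi_N$. The first two terms on the right of (4.5) do not involve $y_{n+1},y_{n+2},\dots$. Taking the infimum over these variables therefore gives

$$\Pi_{n+1}=MM^{\mathsf T}-bb^{\mathsf T}+F\Pi_nF^{\mathsf T}.$$

With $\Pi=\Pi_n$ we thus have $Y=\Pi_{n+1}-E\Pi_nE^{\mathsf T}$.

The form $\Pi_n$ is the minimum of the form $\Pi_{n+1}$ over $y_n$. Hence $Y\succeq0$, and $Y$ vanishes on the graph of a linear minimizer, a subspace of codimension $2m$. Boundedness follows from $\operatorname{tr}X=\operatorname{tr}H_0$ and $K(y)\le\sum_k\|M^{\mathsf T}T^ky\|^2$. □

*Proof of Theorem* 3.1. Assume (i). Lemma 4.2 applies to $H+\varepsilon I$ for each $\varepsilon>0$, and a limit point of the resulting solutions as $\varepsilon\to0$ gives (ii).

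Assume (ii), and factor $X=\mathbf W\mathbf W^{\mathsf T}$ and $\Pi=\Phi\Phi^{\mathsf T}$. Then $H=WW^*$ on $\mathbb T$, and $Y\succeq0$ reads

$$[b,E\Phi][b,E\Phi]^{\mathsf T}\preceq[M,F\Phi][M,F\Phi]^{\mathsf T}.$$

Therefore $U=[M,F\Phi]^+[b,E\Phi]$, where $+$ denotes the pseudoinverse, is a contraction satisfying (4.1). Lemma 4.1 gives (iii). That (iii) implies (i) is clear. □

*Proof of Theorem* 2.1(c). Let $H=H_X$ for a solution of (3.4)–(3.6). We first assume that $H$ is positive definite on $\mathbb T$, that $H_n$ is invertible, and that $\det H(z)\neq0$ at the nonzero roots of $\sigma$. Take $W$, $\Pi$, and $Y$ from Lemma 4.2. Then $W_n$ is invertible, since $H_n=W_nW_0^{\mathsf T}$, and $\det W$ is coprime to $\sigma$.

Write $\Pi=\Phi\Phi^{\mathsf T}$ and $Y=VV^{\mathsf T}$, where $V$ has two columns. The matrices $[M,F\Phi]$ and $[b,E\Phi,V]$ both have $2n+3$ columns, and their rows have the same Gram matrix. So they differ by an orthogonal factor, and (4.1) holds with an isometry $U$. Equality then holds in (4.3), whence $\|g\|^2+|f|^2=1$ on $\mathbb T$.

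Put $q=\det(I-zA)$, $p=qf$, and $u=qg$. These are polynomials of degree at most $2n$, and $Wu=\sigma\operatorname{col}(q,p)$ by (4.4). By coprimeness, $u=\sigma u_1$ for a polynomial vector $u_1$. Since $Wu_1=\operatorname{col}(q,p)$ and $W_n$ is invertible, $\deg u_1\le n$. Thus

$$|q|^2-|p|^2=|\sigma|^2P\quad\text{on }\mathbb T,\tag{4.6}$$

where $P=\|u_1\|^2$ is a nonnegative scalar pseudopolynomial of degree at most $n$.

A general $H$ is a limit of pseudopolynomials $H'$, with $H'-H\succ0$ on $\mathbb T$, that satisfy our assumptions. Indeed, the last two assumptions exclude only a proper algebraic set. Each $H'$ is again a majorant, which is all that the construction used. Along a subsequence, $W$, $\Phi$, and $U$ converge. The limits satisfy (4.1), so Lemma 4.1 applies to them and shows that the resulting $f$ meets $\mathcal D$. Since $p$ and $q$ depend continuously on $U$, (4.6) persists.

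Here $P\not\equiv0$, because $|f|<1$ wherever $\sigma\ne0$. Factor $P=|\tau|^2$, with $\tau$ real, of degree at most $n$, and without zeros in the open disc. Then $f\in\mathcal F_{2n}(\sigma\tau)$. If $\sigma^\#=\pm\sigma$, apply (2.2), with $3n$ in place of $n$, to the polynomials $p\tau$, $q\tau$, and $\sigma(z)\tau(z)z^n\tau(1/z)$. The resulting matrix is symmetric. □

## 5. Sharpness and Exactness of the Relaxation.

From now on $m=1$ and $\ell=0$. We first show that no other way of extracting a network from our program can improve the degree bound by more than one.

THEOREM 5.1. *For every $n$ and $\sigma$ there is a finite specification for which* (3.4)–(3.6) *is feasible, but which no Schur function of degree less than $2n-1$ meets.*

*Proof.* Choose $2n$ distinct nodes $\zeta_j$ on the arc $|\arg\zeta|<\pi/n$, closed under conjugation and avoiding the zeros of $\sigma$. The specification consists of the triples $(\zeta_j,(1-\eta)\zeta_j^n,\gamma)$, where $0<\eta<1$. We first show that the program is feasible for some $\gamma>0$ independent of $\eta$.

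For $|t|<1$, the real part of $t^n/(1-t)=1/(1-t)-\sum_{k<n}t^k$ exceeds $-n$. Hence

$$\varphi(z)=1+\frac1{2n^2}\sum_j\frac{(\bar\zeta_jz)^n}{1-\bar\zeta_jz}$$

has positive real part in the disc. So $f_0=z^{-n}(\varphi-1)/(\varphi+1)$ is a rational Schur function with $\zeta_j^nf_0(\zeta_j)=1$.

Write $\prod_j(z-\zeta_j)=z^nw_2-w_1$ with real polynomials $w_1,w_2$ of degree at most $n$, and set

$$W=\begin{bmatrix}z^n&w_1\\1&w_2\end{bmatrix}.$$

The function $W^{-1}\operatorname{col}(1,f_0)=\operatorname{col}(w_2-w_1f_0,\,z^nf_0-1)/\det W$ is bounded on $\mathbb T$, since both numerators vanish at the nodes. For $f=(1-\eta)f_0$ we have $1-|f|^2\ge\eta$ and $|f-f_0|\le\eta$. It follows that

$$|\sigma|^2S_f\preceq N:=c\,(\eta^{-1}WW^*+\eta I),$$

with $c$ independent of $\eta$.

Let a tilde denote the interchange of the two diagonal entries. This operation preserves the order of Hermitian matrices, and $\tilde S_f=S_f-J$. Therefore $H=\frac12(N+\tilde N+|\sigma|^2J)$ majorizes $f$ and satisfies $\operatorname{tr}(JH)=|\sigma|^2$.

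At a node, the first row of $W$ is $\zeta_j^n$ times the second. Hence $\tilde N=N$ there, and $[1,-L]W=O(\eta)$ for $L=(1-\eta)\zeta_j^n$. Thus $[1,-L]H[1,-L]^*=O(\eta)$, while $1-|L|^2\ge\eta$. So (3.6) holds for a fixed $\gamma>0$, and Theorem 3.1 gives feasibility.

Now suppose that, for a sequence $\eta\to0$, the specification is met by Schur functions $p_\eta/q_\eta$ of degree at most $d$, written in lowest terms with $q_\eta(0)=1$. Their coefficients are bounded. By (2.1), a limit point $(p,q)$ satisfies $\zeta_j^np(\zeta_j)=q(\zeta_j)$ at every node. Cancel the greatest common divisor, of degree $e$, say. What remains is a Schur function $\hat f$ of degree at most $d-e$ such that $z^n\hat f=1$ at $2n-e$ or more nodes.

If $\hat f$ is not inner, then $1-|\hat f|^2$ has at most $d-e$ distinct zeros on $\mathbb T$. If $\hat f$ is inner, the argument of $z^n\hat f$ is strictly increasing, and it grows by less than $2\pi(d-e+1)$ between the extreme nodes. In either case $2n-e\le d-e+1$. Hence $d\ge2n-1$, and every sufficiently small $\eta$ gives the required specification. □

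In this example the load is almost lossless. When a good match is available, the relaxation can instead be exact. Given weights $\mu_j>0$, consider the criterion

$$\sum_{j=1}^N\frac{\mu_j}{G_f(\zeta_j,L_j)}.\tag{5.1}$$

Its relaxation is to minimize

$$\sum_{j=1}^N\mu_j\frac{[1,-L_j]\,H_X(\zeta_j)\,[1,-L_j]^*}{|\sigma(\zeta_j)|^2(1-|L_j|^2)}\tag{5.2}$$

subject to (3.4) and (3.5). The data enter (5.2) only through $n+1$ trigonometric moments of a positive $2\times2$ matrix measure, that is, through a finite covariance window. The next proof is an instance of the stability argument of Cifuentes, Agarwal, Parrilo, and Thomas [7].

THEOREM 5.2. *Let $f_0\in\mathcal F_n(\sigma)$ have degree exactly $n$. Let $\zeta_1,\dots,\zeta_N$, where $N\ge n+1$, be distinct points of the open upper semicircle at which $\sigma\neq0$, and fix weights $\mu_j>0$. If each $L_j$ is sufficiently close to $\overline{f_0(\zeta_j)}$, then* (5.2) *has a unique minimizer $X$. The function* (4.2) *obtained from it is the unique global minimizer of* (5.1) *in $\mathcal F_n(\sigma)$.*

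*Proof.* Identify a pair $(q,p)$ of real polynomials of degree at most $n$ with its coefficient vector $v$. Write (3.5) as $\operatorname{tr}(J_kX)=s_k$, $k=0,\dots,n$, with symmetric $J_k$. Then (2.3) reads $v^{\mathsf T}J_kv=s_k$. Because

$$|q-Lp|^2=|p-\bar Lq|^2+(1-|L|^2)(|q|^2-|p|^2),$$

the objective (5.2) equals $\sum_j\mu_j+\operatorname{tr}(T_LX)$ under (3.5), where

$$v^{\mathsf T}T_Lv=\sum_j\mu_j\frac{|p(\zeta_j)-\bar L_jq(\zeta_j)|^2}{|\sigma(\zeta_j)|^2(1-|L_j|^2)}.$$

Let $v_0=(q_0,p_0)$ represent $f_0$ as in (2.3), and let $T_0$ correspond to the perfectly matched data. A vector in the kernel of $T_0$ makes $pq_0-qp_0$ vanish at $2N>2n$ points. Since $f_0$ has degree $n$, the kernel is spanned by $v_0$.

The polynomial $q_0$ has no zeros in the closed disc, so $q\mapsto\operatorname{Re}(\bar q_0q)$ is injective on real polynomials of degree at most $n$. Consequently the $n+1$ vectors $J_kv_0$ are independent.

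Thus $v_0$ is a strict local minimizer of $v^{\mathsf T}T_0v$ on the set $v^{\mathsf T}J_kv=s_k$, which is smooth near $v_0$. For nearby data there are local minimizers $v_L\to v_0$, with Lagrange multipliers $\lambda_k\to0$. The matrix $\Omega=T_L-\sum_k\lambda_kJ_k$ annihilates $v_L$ and is close to $T_0$. It is therefore positive semidefinite, with kernel spanned by $v_L$. For every feasible $X$,

$$\operatorname{tr}(T_LX)=\operatorname{tr}(\Omega X)+\sum_k\lambda_ks_k\ge v_L^{\mathsf T}T_Lv_L,$$

with equality only if $X=v_Lv_L^{\mathsf T}$.

The denominator in $v_L$ still has no zeros in the closed disc, so $v_L$ represents some $f_L\in\mathcal F_n(\sigma)$. By Theorem 3.1 the lower bound is attained, and no other member of $\mathcal F_n(\sigma)$ attains it. Finally, the function (4.2) satisfies $S_f\preceq S_{f_L}$. Both sides have rank one, so $f=f_L$. □

## 6. Computational Complexity of the Exact Problem.

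We now show that, unless P = NP, no polynomial-time method solves the problem within $\mathcal F_n(\sigma)$ for every load. It is convenient to use the Laplace variable $s$.

A *low-pass ladder* is a cascade of series inductors and shunt capacitors. In this section $A,B,C,D$ denote the entries of its chain matrix. They are polynomials, with $A,D$ even, $B,C$ odd, $AD-BC=1$, and $A(0)=1$. Between a source resistance $R$ and a load impedance $Z$, the gain at $s=i\omega$ satisfies

$$\frac1G=\frac12+\frac{|AZ+B|^2+R^2|CZ+D|^2}{4R\operatorname{Re}Z}.\tag{6.1}$$

By Cauer's continued fraction [2], the polynomials $h=A+B$ of ladders with at most $n$ elements are exactly the real Hurwitz polynomials of degree at most $n$ with $h(0)=1$. Here Hurwitz means that all zeros lie in $\operatorname{Re}s<0$. When $\deg h$ is even and positive, the ladder can be chosen with $\deg C<\deg A$ and $\deg D<\deg B$.

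THEOREM 6.1. *The following problem is NP-hard. Given $n$ in unary, a source resistance, finitely many distinct frequencies, and at each of them a load impedance with positive real part and a required gain, all with rational real and imaginary parts, decide whether a low-pass ladder with at most $n$ elements achieves the gains.*

Requiring gain one for the load $R$ at $\omega=0$ fixes the source resistance. Hence the theorem applies also to $\mathcal F_n((1+z)^n)$.

*Proof.* We reduce from the NP-complete partition problem [14]. Given positive integers $w_1,\dots,w_k$ with sum $w$, it asks whether $\sum_jw_jx_j=w/2$ for some $x\in\{0,1\}^k$.

*A binary choice.* Consider the quadratics

$$\phi_x(u)=u^2-(1+i)(1+x)u+i(1+3x).$$

With $d_0=i$, $d_1=-1+2i$, and $d_2=2-i$, we have

$$\phi_x(0)=(1+3x)d_0,\qquad\phi_x(1)=xd_1,\qquad\phi_x(2)=(1-x)d_2.\tag{6.2}$$

For $x$ in a small neighborhood of $[0,1]$, the two zeros have modulus $\sqrt{1+3x}$, and the distance between them exceeds one. Their imaginary parts are $\frac12(1+x\pm\sqrt{1+4x-x^2})$. The smaller of these equals

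$$-\frac{x(1-x)}{1+x+\sqrt{1+4x-x^2}},\tag{6.3}$$

which is negative precisely when $0<x<1$.

*The constraints.* Below, all implied constants are absolute, and $c$ is a sufficiently small positive rational constant. Set

$$n=4k,\qquad\varepsilon=\frac cw,\qquad\kappa=\frac{\varepsilon^3}{k^3w^2},\qquad\delta_j=\kappa w_j\,\frac{(k+1)^2-j^2}{2(k+1)}.$$

Then $\delta=\max_j\delta_j$ satisfies $\delta\le\kappa wk$, so $k\delta\le\varepsilon^3$.

For a real polynomial $h$ of degree at most $n$ with $h(0)=1$, partial fractions give

$$\psi(\omega):=\frac{h(i\omega)}{\prod_{j=1}^k(1-\omega^2/j^2)^2}=1+\sum_{j=1}^k\bigl(r_j(\omega)-r_j(0)\bigr),$$

where

$$r_j(\omega)=\frac{\alpha_j\delta_j}{\omega-j}+\frac{\beta_j\delta_j^2}{(\omega-j)^2}-\frac{\bar\alpha_j\delta_j}{\omega+j}+\frac{\bar\beta_j\delta_j^2}{(\omega+j)^2}.$$

Every choice of complex $\alpha_j,\beta_j$ occurs. Let $\mu$ be the largest of their moduli. For complex $|u|\le3$,

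$$\psi_j(u):=u^2\psi(j+\delta_ju)=u^2+\alpha_ju+\beta_j+O(\varepsilon^3\mu),\tag{6.4}$$

the singularity at $u=0$ being removable.

Put $t_{jl}=\psi_j(l)/d_l$ for $l=0,1,2$, and put $\psi_*=\psi(k+1)$. With $\rho_0=5$ and $\rho_1=\rho_2=1+2\varepsilon$, impose

$$\frac{(\operatorname{Re}t_{jl})^2}{\rho_l^2}+\frac{(\operatorname{Im}t_{jl})^2}{\varepsilon^2}\le1,\tag{6.5}$$

$$\frac{(\operatorname{Re}\psi_*)^2}{4}+100\,\theta^2\le1,\qquad\text{where }\theta=\frac{\operatorname{Im}\psi_*}{\kappa}+\frac{3w}2\operatorname{Re}\psi_*.\tag{6.6}$$

If $\mu=O(1)$, then $\operatorname{Re}\psi_*=1+O(k\delta)$. Since $r_j(0)$ is real, the choice of $\delta_j$ also gives $\operatorname{Im}\psi_*=\kappa\sum_jw_j\operatorname{Im}\alpha_j+O(k\delta^2)$. Hence

$$\theta=\sum_jw_j\operatorname{Im}\alpha_j+\frac{3w}2+O(\varepsilon^3).\tag{6.7}$$

*A partition gives a Hurwitz solution.* In a solution $x$ of the partition problem, replace each $0$ by $-\varepsilon$ and each $1$ by $1+\varepsilon$. Let $\alpha_j,\beta_j$ be the coefficients of $\phi_{x_j}$. By (6.2), (6.4), and (6.7), the left-hand sides of (6.5) and (6.6) are at most $1-\varepsilon$.

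By (6.3), both zeros of $\phi_{x_j}$ have imaginary part at least $\varepsilon/5$. By Rouché's theorem, $h(i\omega)$ has two zeros in $\operatorname{Im}\omega>0$ near each $j$, and by symmetry two near each $-j$. These are all of its zeros, so $h$ is Hurwitz of degree $n$.

*A Hurwitz solution gives a partition.* Constraint (6.5) bounds $\psi_j(0)$ and $\psi_j(1)$. So (6.4) gives $\mu\le O(1)+O(\varepsilon^3\mu)$, that is, $\mu=O(1)$. The second difference of a monic quadratic is $2$, and therefore

$$d_0t_{j0}-2d_1t_{j1}+d_2t_{j2}=2+O(\varepsilon^3).$$

Since $\operatorname{Im}t_{jl}=O(\varepsilon)$, the real and imaginary parts of this equation yield

$$t_{j1}+t_{j2}=1+O(\varepsilon),\qquad t_{j0}=1+3t_{j1}+O(\varepsilon).$$

The real parts of $t_{j1}$ and $t_{j2}$ are at most $1+2\varepsilon$. Comparing with (6.2), we find $x_j\in[0,1]$ such that $\psi_j=\phi_{x_j}+O(\varepsilon)$ on $|u|\le3$.

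Thus $\psi_j$ has a zero within $O(\varepsilon)$ of each zero of $\phi_{x_j}$. As $h$ is Hurwitz, (6.3) forces $x_j=\hat x_j+O(\varepsilon)$ with $\hat x_j\in\{0,1\}$. Now (6.6) and (6.7) give

$$\Bigl|\frac w2-\sum_jw_j\hat x_j\Bigr|\le\frac1{10}+O(\varepsilon w)<\frac12.$$

The left-hand side is a multiple of $\frac12$, so it vanishes.

*Conversion to gains.* Each left-hand side in (6.5) and (6.6) is a sum of squares of two independent rational linear forms in $\operatorname{Re}h(i\omega)$ and $\operatorname{Im}h(i\omega)$, at a frequency $\omega$ of its own. Completing the square, we can write it as $\lambda|AZ+B|^2$, where $\lambda>0$, $\operatorname{Re}Z>0$, and $\operatorname{Im}Z$ are rational. At that frequency take the load $Z$ and the required gain $\gamma$ defined by

$$\frac1\gamma=\frac12+\frac1{4R\lambda\operatorname{Re}Z}.$$

By (6.1), the requirement is

$$\lambda|AZ+B|^2+\lambda R^2|CZ+D|^2\le1.$$

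For every $R>0$ these requirements imply (6.5) and (6.6), and hence the existence of a partition.

Conversely, the polynomials $h$ constructed from partitions have rational coefficients whose bit length is bounded by a polynomial in the input length. Cramer's rule for $AD-BC=1$ gives such a bound for $C$ and $D$ as well. So there is an $R>0$ of polynomial bit length, computable from the input, for which $\gamma\le1$ and $\lambda R^2|CZ+D|^2\le\varepsilon$ for all of them. With this $R$, a partition gives a ladder that achieves the gains. □

The reduction uses numbers of exponential size, so it establishes NP-hardness only in the weak sense.

## 7. Conclusions and Further Directions.

In [4], prescribing the spectral zeros turns $n+1$ interpolation conditions into a convex problem. We have shown that it does the same for any number of disc constraints on the frequency response, provided that the answer may have twice the degree. The reason is that the spectral zeros are the poles of the reciprocal gain, whatever the load. This gives one answer to the question with which [4] closes. For broadband matching it gives, directly from measured data, a limit on all networks of a given degree and topology, together with a network that reaches any feasible level of the program.

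Three questions remain open.

1. Our guarantee is relative to networks with the prescribed zeros. We do not know whether a constant factor is attainable relative to all networks of degree $n$.
2. The additional zeros in Theorem 2.1(c) are chosen by the program, so the network obtained need not be a ladder. It would be useful to bound the length of a ladder that approximates its gain on a band.
3. Theorem 5.1 concerns our program only, and Theorem 6.1 concerns answers within the original class. Neither excludes a different efficient method with a factor smaller than two.
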